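\documentclass[12pt]{article}

\usepackage{amsmath,amsfonts,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}{Definition}

\def\phi{{\varphi}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}
\title{Strong convergence of the alternating split Bregman algorithm in conductivity imaging}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The alternating split Bregman algorithm is used to image an electric conductivity $\sigma$ from the magnitude $a$ of one current. Its output is $a/|\nabla u^k|$, but the existing theory gives only weak convergence of the iterates $u^k$, which does not control this quotient. We prove that the gradients converge strongly and that the output converges to $\sigma$ in measure on the set where the current is nonzero. This holds for all measurable conductivities bounded above and below, in every dimension, and for every boundary voltage, penalty parameter and initialization. For smoother potentials we prove convergence in the norm of $H^1$, even in the presence of saddle points. The results persist under summable computational errors, and early stopping recovers the conductivity from noisy data.
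\end{abstract}

\section{Introduction}

The alternating split Bregman algorithm of Goldstein and Osher \cite{GO} was extended to infinite-dimensional Hilbert spaces by Moradifam and Nachman \cite{MN} in order to solve the following inverse problem. Let $\Omega\subset\R^n$, $n\ge2$, be a bounded Lipschitz domain such that $\R^n\setminus\overline\Omega$ is connected, as it is when $\partial\Omega$ is connected. Let $\sigma$ be measurable with $0<\sigma_0\le\sigma\le\sigma_1<\infty$, let $f\in H^{1/2}(\partial\Omega)$, and let $u\in H^1(\Omega)$ solve
\[
\nabla\cdot(\sigma\nabla u)=0,\qquad u|_{\partial\Omega}=f .
\]
These assumptions are in force throughout the paper. Up to sign, $J=\sigma\nabla u$ is the current density. The task is to compute $\sigma$ from $f$ and $a=|J|$. One can hope to do so only on
\[\Omega_+=\{x\in\Omega:a(x)>0\},\]
because changing $\sigma$ elsewhere does not change the data. The potential $u$ solves the weighted least gradient problem \cite{NTT}
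\[
(P)\hspace{1cm}\min\Big\{\int_\Omega a|\nabla v|\ :\ v\in H^1(\Omega),\ v|_{\partial\Omega}=f\Big\},
\]
and for this problem the algorithm takes the following form.\\

\textbf{Alternating split Bregman algorithm:}\\

Choose $\lambda>0$ and $b^0,d^0\in (L^2(\Omega))^n$. For $k\ge1$:
\begin{enumerate}
\item Solve $\Delta u^k=\nabla\cdot(d^{k-1}-b^{k-1})$ with $u^k|_{\partial\Omega}=f$.
\item Let $d^k$ minimize $\int_\Omega a|d|+\frac\lambda2\|b^{k-1}+\nabla u^k-d\|^2$.
\item Set $b^k=b^{k-1}+\nabla u^k-d^k$.
\end{enumerate}
Here and below $\|\cdot\|$ is the $L^2$ norm. The conductivity returned after $k$ steps is
\[\sigma^k=\frac{a}{|\nabla u^k|},\]
with any value assigned where the denominator vanishes.

The convergence theory of \cite{MN} rests on Setzer's identification of the algorithm with Douglas--Rachford splitting \cite{Se} and on a theorem of Svaiter \cite{Sv}. In this way Moradifam, Nachman and Timonov \cite[Theorem 1.2]{MNT} proved that $u^k\to u$ weakly in $H^1$ if $\sigma$ is H\"older continuous, $\partial\Omega$ is connected and $C^{1,\alpha}$, and $a>0$ a.e.

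This leaves open whether the algorithm finds the conductivity, and a rate for the objective would not settle the matter. Take $\sigma=1$, $u=x_1$ and a nonzero $\chi\in C_c^\infty(\Omega)$ with $0\le\chi\le1$. The functions
\[v_j=x_1+\frac{\chi\sin(jx_1)}{2j}\]
converge to $u$ weakly in $H^1$ and solve $(P)$ up to an error $O(j^{-2})$. Yet $a/|\nabla v_j|$ does not converge to $\sigma$ in measure. Nor is there a general theorem to appeal to. Douglas--Rachford splitting can fail to converge in norm \cite{BC}, even for normal cones \cite{BLW}. The classical sufficient conditions, uniform convexity or a central symmetry \cite{Br,BBR}, do not hold for $(P)$. The stability estimates of Lopez and Moradifam \cite{LM} for $\sigma$ require uniform $C^2$ bounds on the conductivities being compared, which are not available for $\sigma^k$.

Our main theorem says that the algorithm always finds the conductivity.

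\begin{theorem}\label{main}
For every $\lambda>0$ and all $b^0,d^0\in(L^2(\Omega))^n$,
\begin{equation}\label{strong}
\lim_{k\to\infty}\int_\Omega a\,|\nabla u^k-\nabla u|=0 .
\end{equation}
Moreover $\nabla u^k\to\nabla u$ in $L^p(\Omega_+)$ for $1\le p<2$, and $\sigma^k\to\sigma$ in measure on $\Omega_+$. In particular, if $a>0$ a.e., then $u^k\to u$ strongly in $W^{1,p}(\Omega)$ for $1\le p<2$.
\end{theorem}

If $\sigma^k$ is truncated to $[\sigma_0,\sigma_1]$, it therefore converges to $\sigma$ in $L^p(\Omega_+)$ for every finite $p$. Nothing is assumed about the continuity of $\sigma$, or about the level sets or critical points of $u$.

To reach $p=2$ we must also exclude concentration of energy. For this we use some regularity.

\begin{definition}
A point $x_0\in\overline\Omega$ is called regular if $u$ agrees near $x_0$ with a function in $C^{1,\alpha}(\R^n)$, for some $\alpha\in(0,1]$, whose gradient at $x_0$ is nonzero. It is called a saddle if $u$ agrees near $x_0$ with a function in $C^2(\R^n)$ whose gradient at $x_0$ is zero and whose Hessian there has a positive and a negative eigenvalue.
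\end{definition}

\begin{theorem}\label{H1}
Assume that $\nabla u$ is bounded.
\begin{enumerate}
\item[(a)] If $K\subset\overline\Omega$ is a compact set of regular points, then $\nabla u^k\to\nabla u$ in $L^2(K\cap\Omega)$. In particular, if $u\in C^{1,\alpha}(\overline\Omega)$, then $\int_\Omega a|\nabla u^k-\nabla u|^2\to0$.
\item[(b)] If every point of $\overline\Omega$ is regular or a saddle, then $u^k\to u$ strongly in $H^1(\Omega)$.
\end{enumerate}
\end{theorem}

By Schauder theory \cite{GT}, $u\in C^{1,\alpha}(\overline\Omega)$ when $\sigma\in C^\alpha(\overline\Omega)$ and $\partial\Omega$ and $f$ are $C^{1,\alpha}$, $0<\alpha<1$. With one more derivative on all three, $u\in C^2(\overline\Omega)$ and $\Delta u=0$ at every critical point. Part (b) then applies unless the gradient and the entire Hessian of $u$ vanish at the same point. We do not prove $H^1$ convergence at such points or for all measurable $\sigma$, and we give no rate for $\sigma^k$.

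The objective in $(P)$ controls derivatives along the level sets of $u$. The difficulty is the normal derivative, which is the one that determines $\sigma$. In Section 2 we control it by summing the iteration. This gives a divergence constraint whose normal part is compact in $L^1$. Its tangential part may grow like $o(\sqrt k)$, but the tangential derivatives of the error decay like $o(1/\sqrt k)$. Proposition \ref{compact} shows that this balance rules out oscillation. Section 3 treats concentration, and Section 4 treats errors and noise.

\section{Strong convergence of the alternating split Bregman algorithm}

Replacing $\sigma$ by $\sigma/\lambda$, we assume in Sections 2 and 3 that $\lambda=1$. Constants $C,c>0$ do not depend on $k$. For $p,\xi\in\R^n$ let $p\wedge\xi=(p_i\xi_j-p_j\xi_i)_{i<j}$ and $\vartheta(p,\xi)=|p||\xi|-p\cdot\xi$. Then
\begin{equation}\label{wedge}
|p\wedge\xi|^2=|p|^2|\xi|^2-(p\cdot\xi)^2\le2|p||\xi|\,\vartheta(p,\xi).
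\end{equation}
For a vector field $\xi$ put
\[D(\xi)=\int_\Omega\sigma\,\vartheta(\nabla u,\xi)=\int_\Omega (a|\xi|-J\cdot\xi).\]

Let $P$ be the orthogonal projection of $(L^2(\Omega))^n$ onto $\nabla H^1_0(\Omega)$, and let $Q=Id-P$. Thus $PJ=0$. We decompose the errors as
\[
\beta_k:=b^k-J=p_k+q_k,\qquad \delta_k:=d^k-\nabla u=\nabla w_k+r_k ,
\]
where $p_k=P\beta_k$, $\nabla w_k=P\delta_k$ and $w_k\in H^1_0(\Omega)$. We also set
\[
e_k=\beta_k+\delta_k,\quad y_k=\nabla u^{k+1}-d^k,\quad D_k=D(d^k),\quad G_k=\int_\Omega|\beta_k\cdot\nabla u| .
\]
Steps 1 and 3 of the algorithm give
\begin{equation}\label{rec1}
\nabla u^{k+1}-\nabla u=\nabla w_k-p_k,\qquad e_{k+1}=q_k+\nabla w_k .
\end{equation}
Consequently
\begin{equation}\label{rec2}
\begin{gathered}
y_k=e_{k+1}-e_k=-p_k-r_k,\\
\nabla w_{k+1}-\nabla w_k=-p_{k+1},\qquad r_{k+1}=q_k-q_{k+1}.
\end{gathered}
\end{equation}
For $k\ge1$, the optimality condition in step 2 is
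\begin{equation}\label{opt}
|b^k|\le a,\qquad b^k\cdot d^k=a|d^k|\qquad\hbox{a.e.}
\end{equation}
Since $|J|=a$, it implies the pointwise relations
\begin{equation}\label{point}
|\beta_k|^2\le-2\sigma\,\beta_k\cdot\nabla u,\qquad
\beta_k\cdot\delta_k=\sigma\,\vartheta(\nabla u,d^k)+|\beta_k\cdot\nabla u|\ge0 .
\end{equation}

We begin by sharpening the estimate $\sum\|y_k\|^2<\infty$ of \cite{MN}. Rates of this kind were obtained by Davis and Yin \cite{DY} when one of the two functions in Douglas--Rachford splitting is smooth and the step size is restricted; see also \cite{LH}. Here (\ref{point}) takes the place of smoothness.

\begin{lemma}\label{rate}
The sequence $\{\|e_k\|\}_{k\ge1}$ is nonincreasing, $\{w_k\}$ is bounded in $H^1_0(\Omega)$, and
\[\sum_{k=1}^\infty\big(D_k+G_k+\|\beta_k\|^2+k\|y_k\|^2\big)<\infty .\]
Furthermore $\|y_k\|$, $D_k$ and $D(\nabla u+\nabla w_k)$ are all $o(1/k)$.
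\end{lemma}

{\bf Proof.} Any two fields $\beta,\delta$ satisfy
\begin{equation}\label{ident}
\|Q\beta+P\delta\|^2+\|P\beta+Q\delta\|^2+2\ip\beta\delta=\|\beta+\delta\|^2 .
\end{equation}
For $\beta_k,\delta_k$ with $k\geq1$ this reads
\[\|e_{k+1}\|^2+\|y_k\|^2+2(D_k+G_k)=\|e_k\|^2.\]
Also $\|\beta_k\|^2\le2\sigma_1G_k$. Hence $\|e_k\|$ is nonincreasing, $\delta_k$ is bounded in $L^2$, and $D_k$, $G_k$, $\|\beta_k\|^2$ and $\|y_k\|^2$ are summable.

Next apply (\ref{ident}) to $\beta_{k+1}-\beta_k$ and $\delta_{k+1}-\delta_k$, whose inner product is nonnegative by (\ref{opt}). With $s_k=\|y_{k+1}-y_k\|\ge\|r_{k+1}-r_k\|$ we get
\begin{equation}\label{mono}
s_k^2\le\|y_k\|^2-\|y_{k+1}\|^2 .
\end{equation}
By (\ref{opt}) and (\ref{rec2}),
\begin{align*}
D_k-D_{k+1}&\ge\ip{\beta_{k+1}}{\delta_k-\delta_{k+1}}=\|p_{k+1}\|^2+\ip{q_{k+1}}{r_k-r_{k+1}},\\
\|r_{k+1}\|^2&=\ip{q_k}{r_k}-\ip{q_{k+1}}{r_{k+1}}+\ip{q_k}{r_{k+1}-r_k}.
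\end{align*}
Put $E_k=D_k+\ip{q_k}{r_k}$ and $t_k=(\|q_k\|+\|q_{k+1}\|)s_k$. Then $\sum|E_k|<\infty$ and
\begin{equation}\label{virial}
\|y_{k+1}\|^2\le E_k-E_{k+1}+t_k .
\end{equation}
Let $\Sigma_N=\sum_{k=1}^Nk\|y_{k+1}\|^2$. Summation by parts in (\ref{mono}) gives $\sum_{k=1}^Nk^2s_k^2\le\|y_1\|^2+3\Sigma_N$. Hence $\sum_{k=1}^Nkt_k\le C(1+\Sigma_N)^{1/2}$. Multiplying (\ref{virial}) by $k$ and summing, we find
\[\Sigma_N\le\sum_{k=1}^N|E_k|+N|E_{N+1}|+C(1+\Sigma_N)^{1/2}.\]
Since $\liminf N|E_{N+1}|=0$, both $\sum k\|y_k\|^2$ and $\sum kt_k$ are finite. As $\|y_k\|$ is nonincreasing, it is $o(1/k)$.

Choose $j\in[N/2,N]$ with $|E_j|=o(1/N)$. By (\ref{virial}), $E_N\le E_j+\sum_{k\ge j}t_k=o(1/N)$. Thus $D_N=o(1/N)$. Finally, $D(\nabla u+\nabla w_k)\le D_k+2\|a\|\|r_k\|$. \hfill$\Box$\\

The next lemma uses the connectedness of the exterior. It plays the role of the fact, central to \cite{NTT}, that the level sets of $u$ reach the boundary.

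\begin{lemma}\label{tang}
We have $\sqrt k\,\nabla u\wedge\nabla w_k\to0$ in $L^1(\Omega)$, and $\sqrt k\,w_k\to0$ in measure on $\Omega_+$.
\end{lemma}

{\bf Proof.} By (\ref{wedge}) with $\xi=\nabla u+\nabla w_k$ and the Cauchy--Schwarz inequality,
\[\int_\Omega|\nabla u\wedge\nabla w_k|\le C\,D(\nabla u+\nabla w_k)^{1/2}=o(k^{-1/2}).\]
Extend $u$ to a function in $H^1(\R^n)$, and extend $\phi_k=\min(\sqrt k|w_k|,1)\in H^1_0(\Omega)$ by zero. The curl of $\phi_k\nabla u$ is $\nabla\phi_k\wedge\nabla u$, which tends to zero in $L^1(\R^n)$. If $\phi$ is a weak$^*$ cluster point of $\{\phi_k\}$ in $L^\infty$, it follows that $\phi\nabla u=\nabla g$ for some $g\in H^1_{loc}(\R^n)$.

The function $g$ is constant on $\R^n\setminus\overline\Omega$, and we take this constant to be zero. Then $g\in H^1_0(\Omega)$, so
\[\int_\Omega\phi\,\sigma|\nabla u|^2=\int_\Omega J\cdot\nabla g=0 .\]
Therefore $\int\phi_k\sigma|\nabla u|^2\to0$, which proves the second assertion. \hfill$\Box$\\

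We now come to the compactness result. It is related to the div--curl lemma, in particular to the version of Conti, Dolzmann and M\"uller \cite{CDM}. The use of a weak type $(1,1)$ estimate to obtain convergence in measure follows Allard \cite{Al} and De Philippis and Rindler \cite{DR}. In our setting the two constraints hold at reciprocal scales, and they refer to the level sets of an arbitrary $H^1$ function.

\begin{proposition}\label{compact}
Let $u$ be any function in $H^1(\Omega)$, let $\{w_k\}$ be bounded in $H^1(\Omega)$, let $Y_k\in(L^2(\Omega))^n$, and let $0<\eps_k\to0$. Suppose that
\begin{enumerate}
\item[(i)] $w_k/\eps_k\to0$ in measure on $\{\nabla u\ne0\}$;
\item[(ii)] $\eps_k^{-1}\nabla u\wedge\nabla w_k\to0$ in $L^1$;
\item[(iii)] $\nabla\cdot(\nabla w_k+Y_k)=0$, $\eps_kY_k\to0$ in $L^1$, and $Y_k\cdot\nabla u$ converges in $L^1$.
\end{enumerate}
Then $\int_\Omega|\nabla u||\nabla w_k|\to0$.
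\end{proposition}

{\bf Proof.} By (ii) it suffices to prove $\int|\nabla u\cdot\nabla w_k|\to0$. These integrands are equi-integrable. From any subsequence we may therefore extract another along which $|\nabla u\cdot\nabla w_k|$ converges weakly in $L^1$ to some $\ell$, and $|\nabla w_k|^2dx$ converges weakly$^*$ to a finite measure $m$. We must show that $\ell=0$ a.e. This is clear where $\nabla u=0$.

\emph{Step 1: localization.} Let $g$ be the limit of $Y_k\cdot\nabla u$. Almost every $x_0$ with $\nabla u(x_0)\ne0$ has the following properties, where $B_\rho=B(x_0,\rho)$.
\begin{itemize}
\item It is a Lebesgue point of $\ell$ and $g$, and an $L^2$ Lebesgue point of $\nabla u$.
\item $m(\overline{B_\rho})=O(\rho^n)$ as $\rho\to0$.
\item There is $\bar u\in C^1(\R^n)$ such that $\nabla\bar u(x_0)=\nabla u(x_0)$ and $\{u=\bar u\}$ has density one at $x_0$.
\end{itemize}
The last property holds because a Sobolev function and its gradient agree with a $C^1$ function and its gradient outside a set of arbitrarily small measure \cite[Section 6.6]{EG}.

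Fix such a point. After rotating and multiplying $u$ by a constant, $\nabla u(x_0)=\mathbf e:=(1,0,\dots,0)$. After subtracting the constant vector $g(x_0)\mathbf e$ from $Y_k$, we also have $g(x_0)=0$. Call a quantity $Z(k,\rho)\ge0$ \emph{negligible} if
\[\lim_{\rho\to0}\rho^{-n}\limsup_{k\to\infty}Z(k,\rho)=0.\]

We now omit the index $k$. Take $\eta\in C_c^\infty(B_{2\rho})$ with $0\le\eta\le1$ and $\eta=1$ on $B_\rho$. Put
\[\tilde w=\max(-\eps,\min(w,\eps)),\qquad z=\eta\tilde w .\]
For fixed $\rho$, hypotheses (i) and (ii) and dominated convergence give
\begin{equation}\label{small}
\int_\Omega\Big(\frac{|\nabla u||\tilde w|}{\eps}+\frac{|\nabla u\wedge\nabla z|}{\eps}+|\nabla u||\nabla w-\nabla\tilde w|\Big)\to0 .
\end{equation}
For the last term we used the bound $\|\nabla w\|\,\|1_{\{|w|\ge\eps\}}\nabla u\|$. We also have
\begin{equation}\label{dens}
\limsup_{k\to\infty}\big(\|\nabla z\|+\|\eta\nabla\tilde w\|\big)\le C\rho^{n/2}.
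\end{equation}
It follows that the function
\[R:=\eta\nabla w\cdot\nabla u-\partial_1z=\eta(\nabla w-\nabla\tilde w)\cdot\nabla u+\eta\nabla\tilde w\cdot(\nabla u-\mathbf e)-\tilde w\,\partial_1\eta\]
has negligible $L^1$ norm. So does $\eta Y\cdot\nabla u$, since $g(x_0)=0$.

\emph{Step 2: flattening the level sets.} Let $\pi(x)=(u(x),x_2,\dots,x_n)$. This map need not be continuous or injective, so we use it only to push measures forward. For $F\in L^1(B_{2\rho})$ define a measure on $\R^n$ by
\[\ip{\pi_\#F}{\psi}=\int F\,\psi\circ\pi.\]
Its total variation, which we call its mass, is at most $\|F\|_{L^1}$. For $\psi\in C_c^\infty(\R^n)$ and $j\ge2$, the chain rule gives
\begin{align*}
\partial_1u\,(\partial_1\psi)\circ\pi&=\partial_1(\psi\circ\pi),\\
\partial_1u\,(\partial_j\psi)\circ\pi&=\partial_1u\,\partial_j(\psi\circ\pi)-\partial_ju\,\partial_1(\psi\circ\pi).
\end{align*}
Multiply these by $z$ and integrate by parts. In the second line use the identity $\int(\partial_1u\,\partial_jF-\partial_ju\,\partial_1F)=0$ for $F=z\,\psi\circ\pi\in H^1_0$. For $V=\eps^{-1}\pi_\#(z\,\partial_1u)$ we obtain
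\[
\eps\partial_1V=\pi_\#(\partial_1z)=:\mu,\qquad
\partial_jV=\eps^{-1}\pi_\#(\partial_1u\,\partial_jz-\partial_ju\,\partial_1z).
\]
By (\ref{small}), $V$ and $\partial_jV$, $j\ge2$, have negligible mass.

Now test the divergence-free field $X=\nabla w+Y$ against $\nabla(\eta\,\psi\circ\pi)$. With $\nu=\pi_\#(\eta X\cdot\nabla u)$ the result is
\[\partial_1\nu+\sum_{j\ge2}\partial_j\pi_\#(\eta X_j)=\pi_\#(X\cdot\nabla\eta).\]
Combining these identities gives
\begin{equation}\label{elliptic}
\Big(1-\eps^2\partial_1^2-\sum_{j\ge2}\partial_j^2\Big)V=A_0+\eps\partial_1A_1+\sum_{j\ge2}\partial_jA_j,
\end{equation}
where
\begin{gather*}
A_0=V-\eps\pi_\#(X\cdot\nabla\eta),\qquad A_1=\nu-\mu=\pi_\#(R+\eta Y\cdot\nabla u),\\
A_j=\eps\pi_\#(\eta X_j)-\partial_jV\quad(j\ge2).
\end{gather*}
Since $\eps X\to0$ in $L^1$, all these measures have negligible mass.

\emph{Step 3: the weak type estimate.} Let $\mu^{ac}$ be the density of the absolutely continuous part of $\mu$. We claim that
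\begin{equation}\label{weak}
\big|\{|\mu^{ac}|>s\}\big|\le\frac{C(n)}s\sum_{j=0}^n|A_j|(\R^n),\qquad s>0.
\end{equation}
Dilating the first variable multiplies both sides by the same factor, so we may take $\eps=1$ in (\ref{elliptic}). The operators $\partial_1(1-\Delta)^{-1}$ and $\partial_1\partial_j(1-\Delta)^{-1}$ are of weak type $(1,1)$ by the Mikhlin--H\"ormander theorem \cite[Theorem 6.2.7]{Gr}. This proves (\ref{weak}) for the mollified measures. The mollifications of $\mu$ converge to $\mu^{ac}$ a.e., and the claim follows from Fatou's lemma.

\emph{Step 4: return to $\Omega$.} Let $E=B_{2\rho}\cap\{u=\bar u\}$. For small $\rho$ we have $\frac12\le\partial_1\bar u\le2$ on $B_{2\rho}$. Hence $(\bar u,x_2,\dots,x_n)$ is a diffeomorphism on this ball, and it agrees with $\pi$ on $E$. The measure $\pi_\#(1_E\partial_1z)$ therefore has a density $\mu_E$ satisfying $\mu_E\circ\pi=\partial_1z/\partial_1\bar u$ on $E$. It follows that
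\[\big|\{x\in E:|\partial_1z|>s\}\big|\le2\big|\{|\mu_E|>s/2\}\big| .\]
Moreover $\|\mu^{ac}-\mu_E\|_{L^1}\le|B_{2\rho}\setminus E|^{1/2}\|\nabla z\|$, which is negligible by (\ref{dens}). By (\ref{weak}) and Chebyshev's inequality, $|\{|\partial_1z|>s\}|$ is negligible for every $s>0$. Since
\[\|\partial_1z\|_{L^1}\le s|B_{2\rho}|+\big|\{|\partial_1z|>s\}\big|^{1/2}\|\nabla z\|\]
and $s$ is arbitrary, $\|\partial_1z\|_{L^1}$ is negligible. Adding $R$, we see that $\int_{B_\rho}|\nabla u\cdot\nabla w|$ is negligible. Thus $\ell(x_0)=0$. \hfill$\Box$\\

{\bf Proof of Theorem \ref{main}:} Set
\[\eps_k=k^{-1/2},\qquad Y_k=-\nabla w_0+\sum_{j=1}^k\beta_j .\]
Summing (\ref{rec2}) gives
\begin{equation}\label{summed}
P(\nabla w_k+Y_k)=0.
\end{equation}
The sequence $Y_k\cdot\nabla u$ converges in $L^1$ because $\sum G_j<\infty$, and $\|Y_k\|=o(\sqrt k)$ because $\sum\|\beta_j\|^2<\infty$. This verifies (iii) in Proposition \ref{compact}, and Lemma \ref{tang} gives (i) and (ii). Hence $\int a|\nabla w_k|\to0$, and (\ref{strong}) follows from (\ref{rec1}).

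In particular $\nabla u^k\to\nabla u$ in measure on $\Omega_+$. The gradients are bounded in $L^2$, so they converge in $L^p(\Omega_+)$ for $p<2$. On $\Omega_+$ we have $\nabla u\ne0$ and $\sigma=a/|\nabla u|$. Therefore $\sigma^k\to\sigma$ in measure there. \hfill$\Box$

\section{Convergence in the norm of $H^1$}

In this section $\nabla u$ is bounded. Consequently so are $J$ and, uniformly in $k\ge1$, the fields $\beta_k$. We first need a Poincar\'e inequality along the level sets. Related estimates for $n=2,3$, in the absence of critical points, appear in \cite[Section 3]{LM}.

Let $T(s)=\max(-1,\min(s,1))$ and $h(s)=\int_0^sT$. Then $T(s)^2\le2h(s)$ and $|s-T(s)|\le h(s)$. Put
\[I_k=\int_\Omega|T(w_k)|\,|\nabla u\wedge\nabla w_k|,\qquad K_k=\int_\Omega h(w_k)|\nabla u|^2,\]
and $w_k^*=w_k-T(w_k)$.

\begin{lemma}\label{poinc}
We have $I_k+K_k\le C(D_k+\|y_k\|^2)=o(1/k)$. If $a>0$ a.e., then also $\|\nabla w_k^*\|\to0$.
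\end{lemma}

{\bf Proof.} We first show that
\begin{equation}\label{leaf}
\int_\Omega\phi\,\sigma|\nabla u|^2\le C\int_\Omega|\nabla u\wedge\nabla\phi|,\qquad\phi\in W^{1,1}_0(\Omega).
\end{equation}
We may assume $\phi\in C_c^\infty(\Omega)$. Let $X=\phi\nabla u$, let $\Gamma$ be the fundamental solution of $\Delta$, and let $B$ be an open ball containing $\overline\Omega$. Then $X=\nabla g+Z$, where
\[g=\sum_i\partial_i\Gamma*X_i,\qquad Z_j=\sum_i\partial_i\Gamma*(\partial_iX_j-\partial_jX_i).\]
As $\nabla\Gamma$ is locally integrable, $\|Z\|_{L^1(B)}\le C\|\nabla u\wedge\nabla\phi\|_{L^1}$. On the connected Lipschitz domain $B\setminus\overline\Omega$ we have $\nabla g=-Z$. By the Poincar\'e inequality and the extension theorem, there is $\tilde g\in W^{1,1}(B)$ which equals $g$ on that domain and satisfies $\|\nabla\tilde g\|_{L^1(B)}\le C\|Z\|_{L^1(B)}$. Since $g-\tilde g\in W^{1,1}_0(\Omega)$ and $J$ is bounded and divergence free, $\int_\Omega J\cdot X=\int_\Omega J\cdot(\nabla\tilde g+Z)$. This proves (\ref{leaf}).

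Taking $\phi=h(w_k)$ gives $K_k\le CI_k$. From $d^k=\nabla u+\nabla w_k+r_k$ and (\ref{wedge}),
\[I_k\le CD_k^{1/2}\Big(\int_\Omega T(w_k)^2a|d^k|\Big)^{1/2}+CK_k^{1/2}\|r_k\| .\]
The field $T(w_k)^2\nabla w_k$ is the gradient of an $H^1_0$ function, so it is orthogonal to $J$. Hence
\[\int_\Omega T(w_k)^2a|d^k|\le D_k+\int_\Omega T(w_k)^2J\cdot(\nabla u+r_k)\le C(D_k+K_k+\|r_k\|^2).\]
These inequalities and Young's inequality prove the first assertion.

Similarly $\int J\cdot\nabla w_k^*=0$, and therefore
\begin{align*}
\int_\Omega a|\nabla w_k^*|&\le\int_{\{|w_k|>1\}}a\big(|\nabla u+\nabla w_k|+|\nabla u|\big)\\
&\le D(\nabla u+\nabla w_k)+2\int_{\{|w_k|>1\}}J\cdot\nabla u=o(1/k).
\end{align*}
If $a>0$ a.e., it follows that $\nabla w_k^*\to0$ weakly in $L^2$. Testing (\ref{summed}) with $\nabla w_k^*$ and using $|\beta_j|\le2a$, we get
\[\|\nabla w_k^*\|^2\le\ip{\nabla w_0}{\nabla w_k^*}+2k\int_\Omega a|\nabla w_k^*|\to0 .\]
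\hfill$\Box$\\

Near a saddle, the weight $|\nabla u|^2$ in $K_k$ can be removed at a logarithmic cost. From now on $u$ also denotes the local extension in Definition 1. We extend $w_k$, $\beta_k$ and $\delta_k$ by zero outside $\Omega$, so that $d^k=\nabla u$ there.

\begin{lemma}\label{saddle}
Every saddle has a neighborhood $U$ such that, for $0<\eps<\frac12$ and $k\ge2$,
\[\int_U\frac{dx}{(|\nabla u|+\eps)^2}\le C\log\frac1\eps,\qquad\int_UT(w_k)^2\le C\frac{(\log k)^2}k .\]
\end{lemma}

{\bf Proof.} Choose axes so that the Hessian at the saddle is diagonal, with $\partial_1^2u>0>\partial_2^2u$. Write $x''=(x_3,\dots,x_n)$. By the implicit function theorem, the equations $\partial_1u=\partial_2u=0$ define a $C^1$ graph $(x_1,x_2)=\gamma(x'')$, which is a point if $n=2$. Put $\hat x=(x_1,x_2)-\gamma(x'')$. On a small neighborhood $U'$ of the saddle,
\[\hat x_1\partial_1u-\hat x_2\partial_2u\ge c|\hat x|^2 .\]
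In particular $|\nabla u|\ge c|\hat x|$, which gives the first estimate.

Let $\psi=\int_0^{\hat x_1\hat x_2}(|s|+1/k)^{-1}ds$. Then $|\psi|\le C\log k$ and
\[\partial_1u\,\partial_2\psi-\partial_2u\,\partial_1\psi\ge\frac{c|\hat x|^2}{|\hat x|^2+1/k}.\]
Take $\eta\in C_c^\infty(U')$ with $0\le\eta\le1$ and $\eta=1$ on a smaller neighborhood $U$. Multiply the last inequality by $\phi=\eta^2T(w_k)^2$ and integrate by parts. The set where $|\hat x|^2<1/k$ has measure $O(1/k)$, so
\begin{align*}
\int\phi&\le\frac Ck+C\log k\int|\nabla u\wedge\nabla\phi|\\
&\le\frac Ck+C\log k\Big(I_k+K_k^{1/2}\Big(\int\phi\Big)^{1/2}\Big).
\end{align*}
Lemma \ref{poinc} now gives the second estimate. \hfill$\Box$\\

Bruck's theorem on even functionals \cite{Br} obtains norm convergence by comparing an orbit with its reflection. We compare the error instead with its translates in coordinates adapted to the level sets of $u$. This shows that the iteration cannot move energy to arbitrarily high frequencies.

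Fix a point $x_0$ which is regular or a saddle. In the regular case rotate so that $\partial_1u(x_0)>0$, and put $\pi(x)=(u(x),x_2,\dots,x_n)$. In the saddle case put $\pi(x)=x$ and $\alpha=1$. Choose a small ball $U$ centered at $x_0$ such that $\pi$ is a $C^{1,\alpha}$ diffeomorphism near $\overline U$. We require that $|\nabla u|\ge c$ on $U$ in the regular case, and that Lemma \ref{saddle} holds on $U$ in the saddle case. Let $\chi=\chi_0^2$, where $\chi_0\in C_c^\infty(U)$, $0\le\chi_0\le1$, and $\chi_0=1$ near $x_0$. For $x$ near $\operatorname{supp}\chi$ and small $\zeta\in\R^n$ set
\[\Phi_\zeta(x)=\pi^{-1}(\pi(x)+\zeta).\]

If $U$ is small enough, there is a probability density $\varrho\in C_c^\infty(\{|\zeta|<1\})$ such that
\begin{equation}\label{cone}
\Phi_{t\zeta}(\operatorname{supp}\chi\setminus\Omega)\cap\Omega=\emptyset\quad\hbox{for $\zeta\in\operatorname{supp}\varrho$ and all small $t>0$.}
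\end{equation}
For an interior point take $U\subset\Omega$. For a boundary point, support $\varrho$ close to $D\pi(x_0)v$, where $v$ is a short vector along the axis of an exterior cone of the Lipschitz boundary.

For small $\eps>0$ and $\Lambda\ge1$ define
\begin{gather*}
\kappa(\zeta)=\frac1\Lambda\int_{\eps e^{-\Lambda}}^\eps t^{-n}\varrho(\zeta/t)\,\frac{dt}t,\qquad
Sw(x)=\int\kappa(\zeta)\,w(\Phi_\zeta(x))\,d\zeta,\\
M\xi(x)=\int\kappa(\zeta)\,D\Phi_\zeta(x)^T\xi(\Phi_\zeta(x))\,d\zeta,\qquad A\xi=\chi(\xi-M\xi).
\end{gather*}
Thus $\nabla Sw=M\nabla w$. Constants below do not depend on $\eps$ or $\Lambda$. The operators $S$ and $M$ are uniformly bounded from $L^p(U)$ to $L^p(\operatorname{supp}\chi)$, and $A\xi\to0$ in $L^2$ as $\eps\to0$ for each fixed $\xi\in L^2$. For $w\in H^1_0(\Omega)$, property (\ref{cone}) and the usual estimate for translations give
\begin{equation}\label{test}
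\chi(w-Sw)\in H^1_0(\Omega),\qquad\|(w-Sw)\nabla\chi\|\le C\eps\|\nabla w\| .
\end{equation}
Although $\varrho$ may be one-sided, the average over scales makes $A$ almost symmetric.

\begin{lemma}\label{sym}
The operator norm of $A-A^*$ on $(L^2(U))^n$ is at most $C(\eps^\alpha+\Lambda^{-1})$.
\end{lemma}

{\bf Proof.} Let $j=\det D\pi$ and $\omega=\chi_0\sqrt j$. We have $D\Phi_\zeta=Id+O(\eps^\alpha)$ for $|\zeta|\le\eps$. The substitution $x'=\Phi_\zeta(x)$ therefore shows that $\chi M$ has the kernel
\[\kappa(\pi(x')-\pi(x))\big(\omega(x)\omega(x')Id+O(\eps^\alpha)\big).\]
By Schur's test the error term has norm $O(\eps^\alpha)$. In the coordinates $\pi$, the antisymmetric part of the main term is convolution with the odd part of $\kappa$, composed with bounded multiplications. Since $|\operatorname{Im}\hat\varrho(\xi)|\le C\min(|\xi|,|\xi|^{-1})$, its norm is at most
\[C\sup_\xi|\operatorname{Im}\hat\kappa(\xi)|\le\frac C\Lambda\sup_\xi\int_0^\infty|\operatorname{Im}\hat\varrho(t\xi)|\,\frac{dt}t\le\frac C\Lambda .\]
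\hfill$\Box$

\begin{lemma}\label{lyap}
Let $\Psi_k=\ip{A\nabla w_k}{\nabla w_k}$. For $k\ge1$,
\[\Psi_k-\Psi_{k-1}\le C(D_k+G_k+\|y_k\|^2)+C(\eps^\alpha+\Lambda^{-1})\|y_k\|+C\theta,\]
where $\theta=0$ in the regular case and $\theta=\eps^2\log(1/\eps)$ in the saddle case.
\end{lemma}

{\bf Proof.} Since $\nabla w_{k-1}=\nabla w_k+p_k$, Lemma \ref{sym} gives
\[\Psi_k-\Psi_{k-1}\le-2\ip{A\nabla w_k}{p_k}+C(\eps^\alpha+\Lambda^{-1})\|y_k\|+C\|y_k\|^2 .\]
Put $F=(w_k-Sw_k)\nabla\chi$. By (\ref{test}), $A\nabla w_k+F$ is the gradient of an $H^1_0$ function. Its inner products with $p_k$ and with $\beta_k$ are thus equal, and so
\begin{equation}\label{four}
-\ip{A\nabla w_k}{p_k}=-\ip{A\delta_k}{\beta_k}+\ip{Ar_k}{\beta_k}+\ip F{p_k}-\ip F{\beta_k}.
\end{equation}
The second term on the right is at most $C(\|y_k\|^2+G_k)$, and the third is at most $C\eps\|y_k\|$. In the saddle case the fourth is at most $C\eps\|\beta_k\|\le C(\theta+G_k)$. In the regular case we split $w_k=T(w_k)+w_k^*$ and use $|\nabla u|\ge c$ on $U$ to get
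\[|\ip F{\beta_k}|\le C\|\beta_k\|\,\|T(w_k)\|_{L^2(U)}+C\|w_k^*\|_{L^1(U)}\le C(G_k+K_k).\]
Lemma \ref{poinc} bounds $K_k$ as required.

It remains to estimate the first term in (\ref{four}). By (\ref{point}) it is at most $\ip{\chi M\delta_k}{\beta_k}$. Let $x\in\Omega\cap\operatorname{supp}\chi$, $\zeta\in\operatorname{supp}\kappa$ and $x'=\Phi_\zeta(x)$. Write
\[p=\nabla u(x),\qquad p'=\nabla u(x'),\qquad\xi=d^k(x'),\qquad L=D\Phi_\zeta(x)^T.\]
Since $|b^k|\le a$,
\begin{equation}\label{pw}
\beta_k(x)\cdot L\delta_k(x')\le\sigma_1\vartheta(p,L\xi)+|\beta_k(x)\cdot p|+|\beta_k(x)|\,|p-Lp'| .
\end{equation}
For nonzero vectors we shall use the formula
\[\vartheta(p,\xi)=\frac12|p||\xi|\,\Big|\frac p{|p|}-\frac\xi{|\xi|}\Big|^2.\]

In the regular case $u\circ\Phi_\zeta=u+\zeta_1$, so $Lp'=p$. The map $v\mapsto Lv/|Lv|$ is uniformly Lipschitz on the unit sphere. Hence $\vartheta(p,L\xi)\le C\vartheta(p',\xi)$.

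In the saddle case $L=Id$ and $|p-p'|\le C_1\eps$. Then
\[\vartheta(p,\xi)\le4\vartheta(p',\xi)+\frac{C\eps^2|\xi|}{|p'|+\eps}.\]
Indeed, if $|p'|\le2C_1\eps$, the left side is at most $6C_1\eps|\xi|$. Otherwise $0<|p|\le2|p'|$, the directions of $p$ and $p'$ differ by at most $2C_1\eps/|p'|$, and the formula above applies. By Lemma \ref{saddle} and the $L^2$ bound on $d^k$, the integral of the last term over $x'\in U$ is at most $C\theta$.

In both cases, integrating (\ref{pw}) against $\chi(x)\kappa(\zeta)\,dx\,d\zeta$ gives
\[\ip{\chi M\delta_k}{\beta_k}\le C(D_k+G_k+\theta).\]
\hfill$\Box$\\

{\bf Proof of Theorem \ref{H1}:} Given a large integer $N$, choose
\[\Lambda=\sqrt{\log N},\qquad
\eps=\begin{cases}N^{-1/(2n+4)}&\hbox{in the regular case,}\\ N^{-1/2}e^{-\Lambda}&\hbox{in the saddle case.}\end{cases}\]
Then $N\theta\to0$ and $\eps^\alpha\Lambda\to0$. By Lemma \ref{rate}, the numbers
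\[\tau_m=\sum_{k>m}(D_k+G_k+k\|y_k\|^2)\]
tend to zero, and $\sum_{m<k\le N}\|y_k\|\le\Lambda\tau_m^{1/2}$ for $m\ge1$. Summing Lemma \ref{lyap} gives
\[\Psi_N\le\Psi_m+C(\tau_m+\tau_m^{1/2})+CN\theta .\]
For fixed $m$ we have $\Psi_m\to0$ as $N\to\infty$, because $\eps\to0$. Letting first $N$ and then $m$ tend to infinity, we obtain $\limsup\Psi_N\le0$. Therefore
\begin{equation}\label{low}
\int_\Omega\chi|\nabla w_N|^2\le C\|\chi\nabla Sw_N\|+o(1).
\end{equation}

(a) In the regular case $\eps e^{-\Lambda}\ge\eps^2$ for large $N$, so $\|\nabla\kappa\|_{L^2}\le C\eps^{-n-2}=C\sqrt N$. By Young's convolution inequality and Lemma \ref{poinc},
\[\|\chi\nabla Sw_N\|\le C\sqrt N\,\|w_N\|_{L^1(U)}\le C\sqrt N\,(K_N^{1/2}+K_N)\to0 .\]
Together with (\ref{low}), (\ref{rec1}) and a finite covering, this proves the first assertion. For the second, apply it to $\{x\in\overline\Omega:|\nabla u|\ge t\}$. The rest of $\Omega$ contributes at most $Ct$ to the weighted integral, and $t>0$ is arbitrary.

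(b) Here $a>0$ a.e., since near a saddle the critical set lies in the graph found in the proof of Lemma \ref{saddle}. Put $N'=\lceil Ne^{6\sqrt{\log N}}\rceil$, and define $N_1=2$, $N_{i+1}=N_i'$. The increments of $\sqrt{\log N_i}$ are bounded, so $\log(N_{i+1}/N_i)\le Ci$. By (\ref{rec2}) and the Cauchy--Schwarz inequality,
\[\|\nabla w_{N_{i+1}}-\nabla w_{N_i}\|^2\le Ci\sum_{N_i<k\le N_{i+1}}k\|y_k\|^2 .\]
The sums on the right are summable in $i$. Hence there is a sequence of integers $N\to\infty$, independent of $x_0$, along which $\|\nabla w_{N'}-\nabla w_N\|\to0$.

In the saddle case $\|\nabla\kappa\|_{L^1}\le Ce^\Lambda/\eps\le Ce^{-\Lambda}\sqrt{N'}$. Write
\[w_N=(w_N-w_{N'})+w^*_{N'}+T(w_{N'}).\]
Lemmas \ref{poinc} and \ref{saddle} give, along our sequence,
\[\|\chi\nabla Sw_N\|\le C\|\nabla w_N-\nabla w_{N'}\|+C\|\nabla w^*_{N'}\|+Ce^{-\Lambda}\log N'\to0 .\]
Using (\ref{low}), part (a) and a finite covering of $\overline\Omega$, we conclude that $\|\nabla w_N\|\to0$ along this sequence. The same holds for $e_{N+1}=q_N+\nabla w_N$. Since $\|e_k\|$ is nonincreasing, the whole sequence $e_k$ tends to zero. By (\ref{rec1}), so do $\nabla w_k$ and $\nabla u^k-\nabla u$. \hfill$\Box$

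\section{Approximate alternating split Bregman algorithm}

Because the preceding theorems hold for every initialization, they carry over to the inexact method introduced in \cite[Section 3]{MN}.\\

\textbf{Approximate alternating split Bregman algorithm:}\\

Choose $\lambda>0$, $b^0$, $d^0$ and tolerances $\gamma_k\ge0$. For $k\ge1$:
\begin{enumerate}
\item Find $u^k$ with trace $f$ whose gradient is within $\gamma_k$, in $L^2$, of the gradient of the exact solution of step 1.
\item Find $d^k$ within $\gamma_k$, in $L^2$, of the exact minimizer in step 2.
\item Set $b^k=b^{k-1}+\nabla u^k-d^k$.
\end{enumerate}

\begin{theorem}\label{approx}
If $\sum\gamma_k<\infty$, then Theorems \ref{main} and \ref{H1} hold for the approximate algorithm.
\end{theorem}

{\bf Proof.} Let $\Pi_a$ be the projection onto $\{b:|b|\le a/\lambda\hbox{ a.e.}\}$, and put
\[\mathcal U_a\xi=Q\nabla u+P(\xi-2\Pi_a\xi),\qquad\mathcal T_a\xi=\Pi_a\xi+\mathcal U_a\xi .\]
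The field $Q\nabla u$ depends only on $f$. The map $\mathcal U_a$ is nonexpansive because $Id-2\Pi_a$ is, and $\mathcal T_a$ is nonexpansive by (\ref{ident}). With $\xi^k=b^k+d^k$, the exact algorithm reads
\[b^k=\Pi_a\xi^k,\qquad\nabla u^{k+1}=\mathcal U_a\xi^k,\qquad\xi^{k+1}=\mathcal T_a\xi^k\qquad(k\ge1).\]
In the approximate algorithm each of these identities holds up to an error of norm at most $2\gamma_k+\gamma_{k+1}$.

Start the exact algorithm at time $m$ from the pair $(\Pi_a\xi^m,\xi^m-\Pi_a\xi^m)$, and call its potentials $v^k$. Then
\[\sup_{k>m}\|\nabla u^k-\nabla v^k\|\le C\sum_{j\ge m}\gamma_j .\]
Apply Theorems \ref{main} and \ref{H1} to $v^k$ and let $m\to\infty$. \hfill$\Box$\\

The same description shows that early stopping makes the algorithm a regularization method for the inverse problem. The measured weight need not come from any conductivity, and the problem $(P)$ for that weight need not have a solution.

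\begin{theorem}
Let $a_j\ge0$ converge to $a$ in $L^2(\Omega)$. Let $u_j^k$ be the iterates of the exact algorithm with weight $a_j$ and with fixed $f,\lambda,b^0,d^0$. If $k_j\to\infty$ and $k_j\|a_j-a\|\to0$, then
\[\frac{a_j}{|\nabla u_j^{k_j}|}\to\sigma\qquad\hbox{in measure on }\Omega_+ .\]
Under the hypothesis of Theorem \ref{H1}(b), also $u_j^{k_j}\to u$ in $H^1(\Omega)$.
\end{theorem}

{\bf Proof.} Pointwise, $|\Pi_{a_j}\xi-\Pi_a\xi|\le|a_j-a|/\lambda$. Since $Id-2P$ is an isometry,
\[\|\mathcal T_{a_j}\xi-\mathcal T_a\xi\|\le\frac{\|a_j-a\|}\lambda,\qquad\|\mathcal U_{a_j}\xi-\mathcal U_a\xi\|\le\frac{2\|a_j-a\|}\lambda .\]
Neither $u^1$ nor $\xi^1=b^0+\nabla u^1$ depends on the weight. By induction and nonexpansiveness,
\[\|\nabla u_j^k-\nabla u^k\|\le\frac k\lambda\|a_j-a\| .\]
The conclusions follow from Theorems \ref{main} and \ref{H1}. \hfill$\Box$

\end{document}
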